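# Krylov Acceleration Gains More Than a Square Root for Nonoverlapping Schwarz Methods with a Fixed Robin Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonoverlapping Schwarz method whose transmission condition does not depend on the mesh size $h$ needs of the order of $1/h$ iterations, and a Krylov method is expected to reduce this to $h^{-1/2}$. We show that the gain is larger. For $\eta-\Delta$ on the unit square or cube, cut in half and discretized by finite differences, we determine the limit of the worst-case GMRES convergence curve. With Robin conditions, the relative residual after $n$ steps is $1/\cosh(c_2h^{1/2}n^{3/2})+o(1)$ in two dimensions and $1/\cosh(c_3h^{1/2}n^{5/4})+o(1)$ in three. The constants are explicit and depend neither on $\eta$ nor on the Robin parameter. The iteration counts are therefore of exact order $h^{-1/3}$ and $h^{-2/5}$. For bounded Robin parameters, we prove upper bounds of the same orders for symmetric positive definite problems with rough coefficients, discretized by linear finite elements on any fixed decomposition into Lipschitz polyhedra, cross points included.

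**Key words.** optimized Schwarz methods, Krylov acceleration, superlinear convergence, cross points, FETI

**AMS subject classifications.** 65N55, 65F10, 41A10

## 1. Introduction

Lions [12] showed that the Schwarz method needs no overlap if the subdomains exchange Robin data. Gander [7] studied how to choose the transmission condition for the operator $\eta-\Delta$. Conditions that are independent of $h$, such as the Taylor conditions of order zero and two, give the convergence factor $1-O(h)$. A Robin parameter of size $h^{-1/2}$ gives $1-O(h^{1/2})$; see [16], [14], [13] for general geometries. For two subdomains, two Robin parameters combined with relaxation remove the dependence on $h$ [3].

In practice, Schwarz iterations are accelerated by a Krylov method. The usual rule is that this takes the square root of the iteration count, and the experiments in [7, section 6] are read in this way. For a fixed transmission condition the rule predicts $h^{-1/2}$ iterations. We know of no better estimate in the literature, even for two symmetric subdomains; for general decompositions, see the coercivity estimates in [5], [15]. Yet in [7, Table 6.3], a sixteenfold refinement raises the count for the zeroth order Taylor condition from 21 to 59, where the rule predicts 84. We ask what the true law is.

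The answer comes from the discreteness of the spectrum, and the general mechanism is well known. A Krylov method can eliminate isolated large eigenvalues at the cost of one step each [1], which speeds it up when the eigenvalues decay like a power [10]. Farhat, Mandel, and Roux [6] observed this effect for FETI. Beckermann and Kuijlaars [2] quantified superlinear convergence using the constrained energy problem of Rakhmanov [17]. Superlinear convergence of GMRES has recently been shown for a generalized optimized Schwarz method [4], by a compactness argument.

The $n$th root asymptotics of [2] leave a factor $e^{o(n)}$ undetermined. They therefore cannot give the number of steps needed for a fixed tolerance, which tends to infinity here. The classical deflation bounds, in turn, require a normal operator, which is not available for general decompositions. We overcome both difficulties and obtain the following results.

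1. For the model problem in dimension two or three, we find the limit of the worst-case convergence curve for fixed Robin and second order conditions (Theorem 4.1). The counts are of order $h^{-1/3}$ and $h^{-2/5}$.
2. For the two-dimensional model problem, we find the order of the count for every Robin parameter $0<p\le1/h$ (Theorem 4.2).
3. For the model problem, the unpreconditioned dual Schur method obeys the same law as the Robin method. The primal one needs order $h^{-1/2}$ steps, although it has the same condition number (Corollary 4.3).
4. For bounded Robin parameters, the upper bounds $O(h^{-1/3})$ and $O(h^{-2/5})$ hold for symmetric positive definite finite element problems on general fixed decompositions (Theorem 5.2).

All statements concern unrestarted Krylov methods in exact arithmetic. We write $a\lesssim b$ for $a\le Cb$ with $C$ independent of $h$, and $a\asymp b$ if also $b\lesssim a$.

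## 2. The accelerated Schwarz algorithm for a model problem

Let $d\in\{2,3\}$, $D=d-1$, and let $\eta>0$ be fixed. We consider
$$(\eta-\Delta)u=f\ \text{ in }(0,1)^d,\qquad u=0\ \text{ on the boundary},$$
discretized by the standard $(2d+1)$-point stencil with $h=1/(2M)$. We cut the domain at $x_1=1/2$ and split the equations on the interface evenly between the two sides.

Both subdomains then have the same discrete Dirichlet-to-Neumann map $S$. Its eigenvectors are the discrete sine vectors, with frequencies
$$\xi_k=\Big(\sum_{i=1}^D\frac4{h^2}\sin^2\frac{k_i\pi h}2\Big)^{1/2},\qquad k\in\{1,\dots,2M-1\}^D .$$
Put $z=\eta+\xi^2$ and $\cosh\vartheta=1+h^2z/2$. The mode of frequency $\xi$ has the values $u_i=\sinh(i\vartheta)/\sinh(M\vartheta)$ at $x_1=ih$, and its flux is $(u_M-u_{M-1})/h+hzu_M/2$. Hence $S$ has the eigenvalues $s(\xi_k)$, where
$$s(\xi)=\big(z+h^2z^2/4\big)^{1/2}\coth\frac{\vartheta}{2h}.\tag{2.1}$$
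On the range of the $\xi_k$ we have $\vartheta\asymp h\xi$, $s\asymp\xi$, and $|s'|\lesssim1$.

We use on both sides the transmission operator with symbol $\sigma=p+q\xi^2$. The Taylor conditions of [7] are $p=\sqrt\eta$ with $q=0$ or $q=1/(2\sqrt\eta)$. Let $G$ be the operator with symbol $(\sigma-s)/(\sigma+s)$. One alternating Schwarz sweep multiplies the error in the interface data by $G^2$. The Krylov method is therefore applied to the symmetric matrix $I-G^2$, whose eigenvalues are
$$1-\rho=\frac{4s\sigma}{(s+\sigma)^2}.\tag{2.2}$$

For a finite set $\Lambda\subset(0,\infty)$, let
$$E_n(\Lambda)=\min_{\deg P\le n,\ P(0)=1}\ \max_{x\in\Lambda}|P(x)| .$$
For a symmetric matrix with spectrum $\Lambda$, this is the relative residual after $n$ GMRES steps for the worst initial residual [9]. It does not change when $\Lambda$ is multiplied by a positive number. For a fixed $\mathrm{tol}\in(0,1)$, we denote by $N$ the smallest $n$ with $E_n\le\mathrm{tol}$.

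The parallel Schwarz method leads to a symmetric matrix with eigenvalues $1\pm\sqrt\rho$, and its worst residual after $2n$ steps is exactly $E_n$. Indeed, if $P$ is optimal for (2.2), then $P(1-t^2)$ equioscillates at $2n+1$ of the points $t=\pm\sqrt\rho$, and so it is optimal too.

We first consider two cases, and in each we rescale the reciprocals of the eigenvalues (2.2):

- **(R)** $q=0$ and $0\le p=o(W_0)$, where $W_0=h^{-1/(2d-1)}$. We set $w=(s+p)^2/s$.
- **(V)** $p,q>0$ are fixed. We set $w=(s+\sigma)^2/(qs\sigma)$.

The value $p=0$ is included for use in Corollary 4.3. Let $\mathcal W$ be the set of distinct values $w(\xi_k)$. Let $\gamma=1/\pi$ if $D=1$ and $\gamma=1/(8\pi)$ if $D=2$.

**Lemma 2.1** (distribution of the spectrum). *As $h\to0$, the following hold.*

(a) *$w_{\max}:=\max\mathcal W\sim\kappa/h$, where $\kappa=2\sqrt{Dd}$ in case* (R) *and $\kappa=2\sqrt{D/d}$ in case* (V).

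(b) *For each fixed $t>0$, $\#\{w\in\mathcal W:w\le tW_0\}\sim\gamma(tW_0)^D$.*

(c) *There are a subset $\mathcal W'\ni w_{\max}$ with $\#(\mathcal W\setminus\mathcal W')=o(W_0^D)$, a number $w_0=o(W_0)$, and a constant $\ell$ with these properties. Every interval of length $\ell$ in $[w_0,w_{\max}]$ meets $\mathcal W'$. If it starts at $w$ and lies below $h^{-2/5}$, it contains $\asymp w^{D-1}$ points of $\mathcal W'$. The points of $\mathcal W'$ below $h^{-2/5}$ are at distances $\gtrsim h^3$ from each other.*

*Proof.* We begin with the $\xi_k$. Changing one index by one changes $\xi_k$ by at most $\pi$. So the $\xi_k$ leave no gap longer than $\pi$ up to $\xi_{\max}\sim2\sqrt D/h$.

Since $\xi_k\ge2|k|$, all frequencies $\xi_k\lesssim h^{-2/5}$ have $|k|\le h^{-9/20}$ for small $h$. In this range,
$$\xi_k^2=\pi^2|k|^2+O(h^{1/5}),$$
so different values of $|k|^2$ give values of $\xi_k^2$ at least $1$ apart. For $D=2$, write $\xi_k^2=F(k_1^2)+F(k_2^2)$, where $F(t)=2h^{-2}(1-\cos(\pi h\sqrt t))$ satisfies $F''\le-ch^2$. For integers $t<t'\le m/2$,
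$$F(t')+F(m-t')-F(t)-F(m-t)\ge ch^2(t'-t)(m-t-t')\ge ch^2 .$$
Thus in this range the frequencies coincide only under permutation of the indices, and distinct ones are $\gtrsim h^3$ apart. Counting lattice points, the number of distinct $\xi_k\le t$ is
$$\gamma t^D+O(t^{D-1})\qquad\text{for }1\le t\lesssim h^{-2/5}.$$

We now pass from $\xi$ to $w$. By (2.1),
$$s=\xi\Big(1+\frac{h^2\xi^2}4\Big)^{1/2}\big(1+O(\xi^{-2})\big),\qquad \frac{\xi s'}s=1+\frac{h^2\xi^2}{4+h^2\xi^2}+O(\xi^{-2}),$$
and the last fraction lies in $[0,2/3]$. We have $w=s(1+p/s)^2$ in case (R) and $w=\frac{\sigma}{qs}(1+s/\sigma)^2$ in case (V). Hence for $\xi\ge\xi_0:=C(1+p)$, with $C$ large,
$$w=\xi\Big(1+\frac{h^2\xi^2}4\Big)^{\pm1/2}\Big(1+O\Big(\frac{1+p}\xi\Big)\Big),\qquad w'\asymp1,$$
with the upper sign in case (R).

Let $\mathcal W'=\{w(\xi_k):\xi_k\ge\xi_0\}$ and $w_0=w(\xi_0)$. There are $O((1+p)^D)=o(W_0^D)$ other values, and they satisfy $w\lesssim(1+p)^2=o(1/h)$. All three assertions follow if $\ell$ is large enough. ∎

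We also need two classical estimates. The first is the deflation bound of [1].

**Lemma 2.2.** *Let $0<a<b$.*

(a) *If $\Lambda\subset[a,\infty)$ and at most $r$ points of $\Lambda$ exceed $b$, then $E_{r+n}\le2\exp(-2n\sqrt{a/b})$.*

(b) *Write the points of $[a,b]$ as $a+(b-a)\sin^2\psi$, $\psi\in[0,\pi/2]$. If $a\le b/2$ and every $\psi$ is within $\Delta$ of the angle of a point of $\Lambda$, then $N\gtrsim\min\{1/\Delta,\sqrt{b/a}\}$.*

*Proof.* For (a), multiply the Chebyshev polynomial of $[a,b]$ by the factors $1-x/x_i$ with $x_i\in\Lambda$, $x_i>b$. These factors have modulus at most one on $[a,b]$.

For (b), a polynomial $P$ of degree $n$ is a trigonometric polynomial of degree $2n$ in $\psi$. Bernstein's inequality gives $\max_\Lambda|P|\ge(1-2n\Delta)\max_{[a,b]}|P|$. Chebyshev's extremal property then gives
$$E_n\ge\frac{1-2n\Delta}{\cosh(2n\operatorname{artanh}\sqrt{a/b})}.\qquad∎$$

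## 3. The min-max problem on the discrete spectrum

### 3.1. The distribution of the zeros

We first describe the measure that the zeros of a good polynomial should follow. Writing it as an integral of equilibrium measures is an idea we take from [2].

For $r>0$, let $\omega_r$ be the arcsine probability measure on $[0,r^{-1/D}]$, with density $1/\big(\pi\sqrt{y(r^{-1/D}-y)}\big)$. Define
$$\nu=\int_0^\infty\omega_r\,dr,\qquad\mu_0=\int_0^1\omega_r\,dr .$$
The substitution $r=(u/y)^D$ in the density of $\nu$ gives a beta integral, and we find
$$\nu((y,\infty))=\theta y^{-D},\qquad\theta=\tfrac12\ \text{ if }D=1,\qquad\theta=\tfrac38\ \text{ if }D=2 .$$
The measure $\mu_0$ has mass one. It satisfies $\mu_0\le\nu$, with equality on $[1,\infty)$.

For a measure $\mu$, put
$$U_\mu(y)=\int\log|1-y/t|\,d\mu(t).$$
The function $U_{\omega_r}$ vanishes on the support of $\omega_r$ and is positive to the right of it. Therefore
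$$U_{\mu_0}=0\ \text{ on }[0,1],\qquad U_{\mu_0}\ge0\ \text{ on }(1,\infty).\tag{3.1}$$

Let $\alpha=\int_0^1r^{1/(2D)}dr=2D/(2D+1)$. As $y\to0$, the densities of $\mu_0$ and $\alpha\omega_1$ differ by $O(\sqrt y)$. For $0<\delta\le1/4$, let $\mu_\delta$ be equal to $\alpha\omega_1$ on $[0,\delta]$ and to $\mu_0$ on $(\delta,\infty)$. Its mass is $1+O(\delta^{3/2})$. Since $\int_0^V\big|\log|1-1/v|\big|\sqrt v\,dv\le C\sqrt V$ for all $V>0$, the substitution $t=yv$ gives
$$|U_{\mu_\delta}(y)-U_{\mu_0}(y)|\le C\sqrt\delta\,y\qquad\text{for all }y\ge0.\tag{3.2}$$

This modification lets us use exact Chebyshev points near the lower end of the spectrum, where we need precision $1+o(1)$. Everywhere else, weak convergence will suffice.

### 3.2. Asymptotic solution of the min-max problem

Let $\Lambda=\{1/w:w\in\mathcal W\}$. For real $n>0$, put
$$W=(\theta n/\gamma)^{1/D},\qquad\Phi(n)=2\alpha n\sqrt{W/w_{\max}} .$$

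**Theorem 3.1.** *In case* (R) *or* (V), *let $n=n(h)$ satisfy $\Phi(n)\to\varphi\in(0,\infty)$. Then for every $\varepsilon\in(0,1)$,*
$$\limsup_{h\to0}E_{\lceil(1+\varepsilon)n\rceil}\le\frac1{\cosh\varphi}\le\liminf_{h\to0}E_{\lfloor(1-\varepsilon)n\rfloor}.$$

*Proof.* We have $W\asymp W_0$, $n\asymp W^D$, and $n^2W\asymp1/h$. Change the variable to $y=W(x-1/w_{\max})$. Let $Y'\subset Y\subset[0,\infty)$ be the sets corresponding to $\mathcal W'\subset\mathcal W$, so that $0\in Y'$. The point $x=0$ becomes $y_*=-W/w_{\max}$, and $|y_*|\asymp n^{-2}$. Thus
$$1/E_j=\max\{|Q(y_*)|:\ \deg Q\le j,\ |Q|\le1\text{ on }Y\}.$$
By Lemma 2.1, the counting measures of $Y$ and $Y'$, divided by $n$, converge weakly to $\nu$ on each compactified interval $[t,\infty]$, $t>0$.

Let $m=\lfloor\alpha n\rfloor$ and $T(y)=T_m(1-2y)$, where $T_m$ is the Chebyshev polynomial. Then
$$T(0)=1,\qquad T(y_*)=\cosh\big(2m\operatorname{arsinh}\sqrt{|y_*|}\big)\to\cosh\varphi .$$

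*Step 1: the upper bound.* Let $Q$ be the polynomial with $Q(0)=1$ and the following zeros:

- the zeros of $T$ in $[0,\delta]$;
- points in $(\delta,1)$ whose counting measure, divided by $n$, converges to $\mu_0$ there;
- a zero of multiplicity $\lfloor\varepsilon n/2\rfloor$ at $1$;
- all points of $Y$ in $(1,\infty)$.

The limiting distribution $\mu$ of these zeros is $\mu_\delta$ plus a mass $\varepsilon/2$ at $1$. Fix $\delta$ so small that $\deg Q\le(1+\varepsilon)n$ for small $h$ and, by (3.1) and (3.2),
$$U_\mu(y)\le-\varepsilon y/4\qquad\text{on }[0,1].$$

Write $Q=TR$. The rational function $R$ has $O(n)$ zeros and poles, all larger than $\delta$. The functions $t\mapsto y^{-1}\log(1-y/t)$, $|y|\le\delta/2$, form a compact family in $C[\delta,\infty]$. Hence
$$\frac{\log R(y)}{ny}-\frac{U_\mu(y)-\alpha U_{\omega_1}(y)}y\to0\quad\text{uniformly on }(0,\delta/2].\tag{3.3}$$
Since $U_{\omega_1}=0$ there, we get $0<R\le1$, and so $|Q|\le1$, on $[0,\delta/2]$ for small $h$.

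Next let $y_h\to y\in[\delta/2,1]$. The kernel $\log|1-y/t|$ is upper semicontinuous for $t\in(0,\infty]$. The $j$th zero of $T$ is $\asymp j^2/n^2$, so the zeros below a small $t_0$ contribute $O(\sqrt{t_0}\log(1/t_0))$ to $n^{-1}\log|Q(y_h)|$. Weak convergence therefore gives
$$\limsup n^{-1}\log|Q(y_h)|\le U_\mu(y)<0 .$$
Thus $|Q|\le1$ on $[0,1]$ for small $h$, and $Q$ vanishes on the rest of $Y$. Finally $\log R(y_*)=O(1/n)$, so $Q(y_*)\to\cosh\varphi$. This proves the first inequality.

*Step 2: interpolation nodes for the lower bound.* Let now $\mu$ be the restriction of $\mu_\delta$ to $[0,b]$. Choose $b>1$ large, and then $\delta$ small, so that the mass of $\mu$ exceeds $1-\varepsilon$ and, for some $c_*>0$,
$$U_\mu(y)\ge y\int_b^\infty\frac{d\nu(t)}t-C\sqrt\delta\,y\ge c_*y\qquad\text{on }[0,b].\tag{3.4}$$
The first inequality follows from (3.1), (3.2), and $-\log(1-y/t)\ge y/t$.

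Let $t_j=\sin^2(j\pi/2m)$, $0\le j\le m$, be the extremal points of $T$. We replace each $t_j\le\delta$ by a nearby point of $Y'$. In the variable $w$, the point $t_j$ lies at $w_j\asymp1/(h(j+1)^2)$, and
$$w_j-w_{j+1}\asymp h^{1/2}w_j^{3/2},\qquad w_j\ge W/(2\delta).$$
Divide this range into half-open intervals of length $\ell$, starting from $w_{\max}$.

- Above $h^{-2/5}/2$, the spacing of the $w_j$ tends to infinity, so each interval contains at most one $w_j$.
- For smaller $w$, we have $h^{1/2}w^{3/2}\asymp(w/W)^{D+1/2}w^{1-D}$. An interval at $w$ therefore contains at most $\lceil C\delta^{3/2}w^{D-1}\rceil$ of the $w_j$, with $C$ independent of $\delta$.

Decrease $\delta$ if necessary. By Lemma 2.1(c), we can then assign to the $w_j$ distinct points of $\mathcal W'$, each in the same interval as $w_j$. This yields *near nodes* $y_j\in Y'$ with
$$y_0=0,\qquad y_j=t_j(1+e_j),\qquad|e_j|\lesssim t_j/W\quad(j\ge1).\tag{3.5}$$

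Since $\mu\le\nu$ on $(\delta,b]$, we can also select *far nodes* among the remaining points of $Y'\cap(\delta,b]$ with limiting distribution $\mu$ there. Any two nodes are at least $n^{-C}$ apart.

For small $h$ there are more than $(1-\varepsilon)n$ nodes. Let $L(y)=y\prod_{j\ge1}(1-y/y_j)$, where the product runs over all nonzero nodes. If $\deg Q\le(1-\varepsilon)n$ and $|Q|\le1$ on $Y$, then Lagrange's formula gives
$$|Q(y_*)|\le\sum_i\frac{|L(y_*)|}{|y_*-y_i|\,|L'(y_i)|}.\tag{3.6}$$
Let $L_0(y)=y\prod_{j=1}^m(1-y/t_j)$. Since $T(t_i)=(-1)^i$, we have the identity
$$T(y_*)=\sum_{i=0}^m\frac{|L_0(y_*)|}{|y_*-t_i|\,|L_0'(t_i)|}.\tag{3.7}$$
It remains to compare these two sums.

*Step 3: comparison of the sums.* By (3.5) and $|y_*|\asymp n^{-2}$, we have $L(y_*)/L_0(y_*)\to1$. Also $|y_*-y_i|/|y_*-t_i|\to1$ uniformly over the near nodes. The term $i=0$ in (3.7) shows that $L_0(y_*)$ is bounded.

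We claim that for small $h$,
$$|L'(y_i)|\ge|L_0'(t_i)|\qquad\text{whenever }t_i\le\delta/2.\tag{3.8}$$
For $i=0$ both sides equal one. For $i\ge1$, the two sides are the products of $|1-y_i/y_j|$ and of $|1-t_i/t_j|$ over $j\ne0,i$. For a near node $y_j$,
$$\frac{1-y_i/y_j}{1-t_i/t_j}=1+\frac{t_i(e_j-e_i)}{(1+e_j)(t_j-t_i)} .$$
Suppose first that $|t_i-t_j|>C_1t_i^2/W$, with $C_1$ large. Then the last fraction has modulus at most $1/2$, and it is
$$O\Big(\frac{t_i}W\Big(1+\frac i{|i-j|}\Big)\Big).$$
There are $O(nt_i^{3/2}/W)$ other indices $j\ne i$. For each of them, the logarithm of the modulus of the quotient is at least $-C\log n$, by the separation of the nodes. Altogether, the near factors contribute at least
$$-Cnt_i\log n/W=o(nt_i)$$
to $\log|L'(y_i)/L_0'(t_i)|$.

In the far factors, replacing $y_i$ by $t_i$ changes the logarithm by $O(nt_i/W)$. The argument for (3.3), together with (3.4), then shows that the far factors contribute at least $(c_*+o(1))nt_i$. These estimates are uniform in $i$, and (3.8) follows.

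All remaining nodes lie in $[\delta/3,b]$. By Lemma 2.1(c), an interval of length $\lambda\ge1/W$ in $[\delta/4,b]$ contains $O(n\lambda)$ nodes. Together with the separation, this gives for small $\lambda$
$$\frac1n\sum_{0<|y_j-y_i|<\lambda}\big|\log|y_i-y_j|\big|\lesssim\frac{\log n}W+\lambda\log\frac1\lambda .$$
The nodes close to $0$ are controlled as in Step 1. Weak convergence and (3.4) now yield, uniformly in $i$,
$$n^{-1}\log|L'(y_i)|=U_\mu(y_i)+o(1)\ge c_*\delta/4 .$$
These nodes therefore contribute an exponentially small amount to (3.6). By (3.7) and (3.8), $|Q(y_*)|\le\cosh\varphi+o(1)$, which proves the second inequality. ∎

## 4. Asymptotic performance for the model problem

### 4.1. Fixed transmission conditions

We can now answer the question of the introduction. Let
$$c_2=\frac23\Big(\frac{\pi^2}2\Big)^{1/4}\approx0.994,\qquad c_3=\frac85\Big(\frac\pi8\Big)^{1/4}\approx1.267 .$$

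**Theorem 4.1** (limiting convergence curve). *For the model problem with Robin conditions and $0<p=o(h^{-1/(2d-1)})$, the worst-case relative GMRES residual satisfies*
$$E_n=\frac1{\cosh\big(c_d\,h^{1/2}\,n^{(2d-1)/(2d-2)}\big)}+o(1)\tag{4.1}$$
*as $h\to0$, uniformly in $n$. Consequently*
$$N\sim\Big(\frac{\operatorname{arcosh}(1/\mathrm{tol})}{c_d}\Big)^{\frac{2d-2}{2d-1}}h^{-\frac{d-1}{2d-1}}.\tag{4.2}$$
*For second order conditions with fixed $p,q>0$, both formulas hold with $h$ replaced by $d\cdot h$.*

*Proof.* The spectrum (2.2) is a multiple of the set $\Lambda$ of section 3. Suppose that $\Phi(n)\to\varphi\in(0,\infty)$. Since $\Phi$ is homogeneous in $n$, we can apply Theorem 3.1 to $n/(1\pm2\varepsilon)$ and let $\varepsilon\to0$. This gives $E_n\to1/\cosh\varphi$. Because $E_n$ is monotone in $n$ and lies in $[0,1]$, it follows that $E_n-1/\cosh\Phi(n)\to0$ uniformly in $n$.

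We have $W=\pi n/2$ for $d=2$ and $W=\sqrt{3\pi n}$ for $d=3$. Inserting these values and Lemma 2.1(a) into $\Phi$ gives (4.1), and (4.2) follows by monotonicity. In case (V), the constant $\kappa$ is smaller by the factor $d$. ∎

Neither $\eta$ nor $p$ nor $q$ appears in the limit. In particular, under Krylov acceleration, the Taylor coefficients are asymptotically no better than any other fixed positive coefficients. In two dimensions, every fixed second order condition saves the same factor $2^{1/3}$ over a fixed Robin condition.

### 4.2. Dependence on the Robin parameter

The next result shows where the square root rule takes over.

**Theorem 4.2** (all Robin parameters). *For the model problem with $d=2$, $q=0$, and small $h$, we have, uniformly in $p$,*
$$N\asymp\begin{cases}h^{-1/3},&0<p\le h^{-1/3},\\ (ph)^{-1/2},&h^{-1/3}\le p\le h^{-1/2},\\ p^{1/2},&h^{-1/2}\le p\le h^{-1}.\end{cases}$$

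*Proof.* The eigenvalues are the values of $x(s)=4ps/(p+s)^2\le1$. The eigenvalues $s$ of $S$ satisfy $s(\xi_k)\asymp k$, and they leave only bounded gaps up to $s_{\max}\sim2\sqrt2/h$.

In the last two ranges, the smallest eigenvalue is $\asymp\min\{ph,1/p\}$, and Lemma 2.2(a) with $r=0$ gives the upper bounds. In the first range, the numbers $x/p$ are $\gtrsim h$, and all but $r$ of them are $\lesssim1/r$. Lemma 2.2(a) gives $E_{2r}\le2\exp(-cr^{3/2}h^{1/2})$, and hence $N\lesssim h^{-1/3}$.

For the lower bound in the third range, we use the eigenvalues with $s\le p$. They cover an interval $[a,1]$, $a\asymp1/p$, with gaps $\lesssim1/p$. Lemma 2.2(b) applies with $\Delta\lesssim p^{-1/2}$.

For $h^{-1/3}\lesssim p\le h^{-1/2}$, we use the eigenvalues with $s\ge p$. They lie in $[a,1]$ with $a=x(s_{\max})\asymp ph$. Since $|x'|=x\sqrt{1-x}/s$, the angle $\psi$ of Lemma 2.2(b) satisfies
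$$\Big|\frac{d\psi}{ds}\Big|=\frac{x}{2s\sqrt{x-a}}\le\frac1p\qquad\text{where }x\ge2a .$$
Where $x\le2a$, a bounded step in $s$ changes $x$ by $O(ph^2)$, and so it changes $\psi$ by $O(h\sqrt p)=O(1/p)$. Thus $\Delta\lesssim1/p$, and
$$N\gtrsim\min\{p,(ph)^{-1/2}\}.\tag{4.3}$$
This settles the second range.

If the lower bound failed in the first range, there would be a sequence $(h,p)$ with $Nh^{1/3}\to0$. Along a subsequence, either $ph^{1/3}\to0$, which contradicts Theorem 4.1, or $p\asymp h^{-1/3}$, which contradicts (4.3). ∎

The choice $p\asymp h^{-1/2}$ of [7] thus remains optimal in this range under Krylov acceleration, with $N\asymp h^{-1/4}$. Errors in $p$ have very unequal consequences, however. A parameter that is too small, by however much, costs at most a factor of order $h^{-1/12}$. One that is too large can cost a factor of order $h^{-1/4}$.

### 4.3. Comparison with the Schur and FETI methods

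In [7, section 5], the primal and the dual Schur complement are found to have the same condition number. For our model problem they are $2S$ and $2S^{-1}$. Their Krylov iteration counts have different orders.

**Corollary 4.3.** *For the model problem in dimension two or three and without preconditioning, the dual Schur method satisfies* (4.1) *and* (4.2), *whereas the primal Schur method has $N\asymp h^{-1/2}$.*

*Proof.* The dual method is case (R) with $p=0$. The spectrum of $S$ covers an interval $[a,b]$, $a\asymp1$, $b\asymp1/h$, with bounded gaps. Lemma 2.2 applies to it with $r=0$ and $\Delta\lesssim h^{1/2}$. ∎

## 5. General decompositions

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be divided into a fixed finite family of Lipschitz polyhedra $\Omega_j$. Cross points are allowed. We consider $\eta u-\nabla\cdot(A\nabla u)=f$ with homogeneous Dirichlet conditions, where $\eta>0$ and $A$ is symmetric, bounded, measurable, and uniformly positive definite. We use linear finite elements on a shape regular, quasi-uniform mesh that resolves the subdomains.

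Let $X$ be the space of interface nodal values, with one copy of each node for each subdomain containing it. Its inner product is $h^{d-1}$ times the Euclidean one. Let $S$ be the block diagonal operator on $X$ defined by the local Schur complements. Let $\Pi$ replace each value by twice the mean over the copies of its node, minus the value itself. Then $\Pi$ is a symmetric involution, which swaps the values at nodes shared by two subdomains.

The parallel Robin–Schwarz method is the fixed point iteration for
$$(I-\Pi G)g=b,\qquad G=(p-S)(p+S)^{-1},\tag{5.1}$$
where $g$ contains the Robin data and $b$ depends on $f$; see [13], [5], [15]. The matrix in (5.1) is in general not normal.

**Lemma 5.1.** *The eigenvalues of $S$, in increasing order, satisfy $c_0k^{1/D}\le\lambda_k(S)\le C_0/h$, with $c_0,C_0>0$ independent of $h$.*

*Proof.* Extension by zero to the interior nodes gives the upper bound. The trace theorem gives $(Sv,v)\gtrsim\sum_j\|v_j\|^2_{H^{1/2}(\partial\Omega_j)}$, and in particular $\lambda_1\gtrsim1$.

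For $H\le1$, divide the $\partial\Omega_j$ into $O(H^{-D})$ patches of diameter at most $H$ and measure $\gtrsim H^D$. If $v_j$ has mean zero on a patch $\tau$, then
$$\|v_j\|^2_{L^2(\tau)}=\frac1{2|\tau|}\iint_{\tau\times\tau}|v_j(x)-v_j(y)|^2\lesssim H\iint_{\tau\times\tau}\frac{|v_j(x)-v_j(y)|^2}{|x-y|^{D+1}} .$$
So $(Sv,v)\gtrsim H^{-1}\|v\|^2$ on a subspace of codimension $O(H^{-D})$. The min-max principle gives the lower bound. ∎

**Theorem 5.2** (general decompositions). *Let $p_0>0$. There are $C,c>0$, depending only on $p_0$, $c_0$, and $C_0$, such that for $0<p\le p_0$, $h\le1$, and every initial guess, the GMRES residuals for* (5.1) *satisfy*
$$\|r_n\|\le C\exp\big(-c\,h^{1/2}n^{(2d-1)/(2d-2)}\big)\|r_0\|\qquad\text{for all }n .$$
*A fixed tolerance is thus reached in $O(h^{-1/3})$ steps if $d=2$ and in $O(h^{-2/5})$ steps if $d=3$.*

*Proof.* We work in the complexification of $X$ with
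$$B=I-(\Pi G)^2,\qquad[v,v']=-(Gv,v').$$
Since $GB=G-G\Pi G\Pi G$ is symmetric, $B$ is symmetric for the form $[\cdot,\cdot]$, which may be indefinite. We will show that the form is uniformly positive on an invariant subspace of bounded codimension. The notion of eigenvalues of positive type used for this is standard [8].

*Step 1: size of the eigenvalues.* With $K=p(p+S)^{-1}$, we have $G=2K-I$ and $B=2K-2\Pi K\Pi G$. By Lemma 5.1, the $k$th largest eigenvalue of $K$ is at most $p/(c_0k^{1/D})$. The singular values of $B$ therefore satisfy $\sigma_k(B)\le Cpk^{-1/D}$.

Order the eigenvalues $x_k$ of $B$ by decreasing modulus. Weyl's inequality $\prod_{i\le k}|x_i|\le\prod_{i\le k}\sigma_i(B)$ [11, Theorem 3.3.2] gives
$$|x_k|\le C'pk^{-1/D}.\tag{5.2}$$
Lemma 5.1 also gives $I-G\ge c_1:=2c_0/(p_0+c_0)$ and $\|G\|\le1-c'ph$.

*Step 2: approximate null vectors are positive.* Put $\delta=c_1/4$. We claim that
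$$\|Bv\|\le\delta\|v\|\quad\Longrightarrow\quad[v,v]\ge\tfrac12\|v\|^2.\tag{5.3}$$
Indeed, $\|Gv\|\ge\|(\Pi G)^2v\|\ge(1-\delta)\|v\|$. Since $I+G\le(I-G^2)/c_1$,
$$[v,v]\ge\|v\|^2-c_1^{-1}\big(\|v\|^2-\|Gv\|^2\big)\ge(1-2\delta/c_1)\|v\|^2 .$$

*Step 3: a self-adjoint part.* Let $V$ be the spectral subspace of $B$ for the eigenvalues with $|x|<\delta$. By (5.3), each eigenvector $v\in V$ has $[v,v]>0$. Its eigenvalue $x=[Bv,v]/[v,v]$ is therefore real. There are no Jordan chains, because $(B-x)v'=v$ would give $[v,v]=[v',(B-x)v]=0$. Different eigenspaces are orthogonal for the form.

Hence $[\cdot,\cdot]$ is an inner product on $V$, and $B$ is self-adjoint for it. The eigenvalues of $B$ on $V$ lie in $[1-\|G\|^2,\delta)\subset[c'ph,\delta)$.

To compare the two norms, let $v\in V$ maximize $\|v\|/[v,v]^{1/2}$, and call the maximum $M_0$. Then
$$\|Bv\|\le M_0[Bv,Bv]^{1/2}\le M_0\delta[v,v]^{1/2}=\delta\|v\| .$$
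So (5.3) applies to $v$, and $M_0\le\sqrt2$. Since also $[v,v]\le\|v\|^2$ for every $v$, any polynomial $P$ satisfies
$$\|P(B)|_V\|\le\sqrt2\max_{x\in\operatorname{spec}(B|_V)}|P(x)|.\tag{5.4}$$

*Step 4: the residual polynomial.* By (5.2), at most $k_0$ eigenvalues have $|x_i|\ge\delta$, counted with algebraic multiplicity, where $k_0$ is independent of $h$ and $p$. Let $P_0(x)=\prod(1-x/x_i)$ over these eigenvalues. This polynomial is real, $P_0(B)$ maps into $V$, and $\|P_0(B)\|\le(1+2/\delta)^{k_0}$.

On $V$, all eigenvalues are at least $c'ph$, and all but $k$ of them are at most $C'pk^{-1/D}$. Lemma 2.2(a) and (5.4) give a real polynomial $P$ of degree at most $2k$, with $P(0)=1$, such that
$$\|P(B)P_0(B)\|\le C\exp\big(-c\,h^{1/2}k^{1+1/(2D)}\big).$$
Note that $p$ has canceled. Since $B=(I-\Pi G)\big(2I-(I-\Pi G)\big)$, the product $P(B)P_0(B)$ is an admissible GMRES polynomial of degree at most $4k+2k_0$. Take $k=\lfloor(n-2k_0)/4\rfloor$, and enlarge $C$ to cover the bounded range of $n$ where $k<1$. ∎

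The proof uses only the bounds of Lemma 5.1 and the fact that $\Pi$ is a symmetric involution. The parallel method for the model problem has both properties. By Theorem 4.1, the orders $h^{-1/3}$ and $h^{-2/5}$ therefore cannot be improved under these hypotheses.

## 6. Comparison with published experiments

We have run no new computations. Table 6.1 compares formula (4.2), for $d=2$ and $\mathrm{tol}=10^{-6}$, with the preconditioned iteration counts in [7, Table 6.3]. The formula gives $5.97\,h^{-1/3}$ for Robin conditions and $4.74\,h^{-1/3}$ for second order conditions. No constant has been fitted.

**Table 6.1.** *Iteration counts reported in* [7] *and the asymptotic formula* (4.2).

| $h$ | Taylor 0, from [7] | Formula | Taylor 2, from [7] | Formula |
|---|---|---|---|---|
| 1/50 | 21 | 22.0 | 15 | 17.5 |
| 1/100 | 28 | 27.7 | 20 | 22.0 |
| 1/200 | 35 | 34.9 | 26 | 27.7 |
| 1/400 | 46 | 44.0 | 34 | 34.9 |
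| 1/800 | 59 | 55.5 | 45 | 44.0 |

All ten counts are within four iterations of the formula. By contrast, the Chebyshev estimate from the condition number gives about 143 iterations for Taylor 0 with $\eta=1$ and $h=1/800$. The comparison is only an illustration: our formula is an asymptotic worst case, and the experiments may differ from our setting in the initial guess, the norm, and the discretization of the transmission condition.

## 7. Conclusion

With a fixed Robin parameter, Krylov acceleration reduces the iteration count of the nonoverlapping Schwarz method from order $h^{-1}$ to at most order $h^{-1/3}$ in two dimensions and $h^{-2/5}$ in three. We proved this for symmetric positive definite problems on general fixed decompositions. For the model problem, these orders are attained and the limiting convergence curve is explicit.

The limiting curve and the lower bounds are proved only for the model problem. On general decompositions, our constants depend on the subdomains, since no coarse space is used. We have not treated overlap, indefinite problems, or the effect of rounding errors.
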